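# Beyond Change of Measure: Jensen-Shannon Risk Bounds With One Pointwise Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Shui et al. [1], which bounds the target risk by the source risk and the Jensen-Shannon divergence of the joint distributions. We find that the theorem is false as printed: for a loss of range $G$, the constant $G/\sqrt2$ must be replaced by $\sqrt2\,G$, and no smaller constant works. We then prove the corrected theorem, for arbitrary distributions and in both directions, by averaging one elementary pointwise inequality. The proof uses no variational formula, moment generating function, total variation distance or Pinsker inequality. Its ingredients are classical, and its only calculus step is itself a special case of the theorem. The same argument covers every loss of finite variance, and gives the marginal/conditional shift bounds with optimal constants.

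## 1 Introduction

In domain adaptation (DA), a predictor is fitted to a source distribution and evaluated on a target distribution. DA theory asks how far apart the two risks can be. The classical answer uses the $\mathcal H$-divergence [2]. Shui et al. [1] proposed to use the Jensen-Shannon divergence instead, since this is the quantity behind domain adversarial training.

However, the usual proofs of their bound treat the two Kullback-Leibler (KL) terms of this divergence separately. Each term then needs a general tool: either change of measure together with Hoeffding's lemma, or Pinsker's inequality. Moreover, a factor of two is lost in the last step of the proof in [1].

In this work, we add the two KL integrands *before* estimating them. Their first-order terms cancel, and what remains lies above a parabola. This has the following consequences.

**A Short Proof:** (I) We show that the printed constant is invalid, so the strongest provable statement of this form has constant $\sqrt2\,G$ (Sec. 2.1). (II) We obtain that statement and the matching lower bound from one pointwise inequality (Sec. 3.1). The complete proof is Appendix A.

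**Theoretical Implications:** (I) The marginal/conditional shift bounds follow without a chain rule (Sec. 3.2). (II) Unbounded losses need no separate argument, and the printed constant is recovered when the loss has small variance (Sec. 3.3).

Neither the corrected inequality nor the scalar estimate behind it is new. Sec. 4 gives credit and says what is saved over each earlier route, including the closest one, where the saving is small.

## 2 Change-of-Measure based DA Theory

Let $\mathcal S$ and $\mathcal T$ be probability distributions on a measurable space $\mathcal X\times\mathcal Y$, and let $\mathcal M=\frac12(\mathcal S+\mathcal T)$. For a hypothesis $h:\mathcal X\times\mathcal Y\to\mathbb R$ and a loss $L:\mathbb R\to\mathbb R$, write $\ell=L\circ h$, assumed measurable, and $R_{\mathcal D}(h)=\mathbb E_{\mathcal D}\,\ell$. Logarithms are natural, $0\log0=0$, and

$$D_{\rm JS}(\mathcal T\|\mathcal S)=\tfrac12\big[D_{\rm KL}(\mathcal T\|\mathcal M)+D_{\rm KL}(\mathcal S\|\mathcal M)\big].$$

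When the loss takes values in an interval of length $G$, Theorem 1 of [1] asserts

$$R_{\mathcal T}(h)\le R_{\mathcal S}(h)+\frac{G}{\sqrt2}\sqrt{D_{\rm JS}(\mathcal T\|\mathcal S)}.\tag{1}$$

For the zero-one loss, Theorem 2 of [1] asserts

$$R_{\mathcal T}(h)\ge R_{\mathcal S}(h)-\sqrt{D_{\rm JS}(\mathcal T\|\mathcal S)}.\tag{2}$$

### 2.1 $G/\sqrt2$ is NOT a Valid Constant

Both examples below have a single input, labels $y=\pm1$, a classifier that predicts $-1$, and the zero-one loss. Thus $\ell=\mathbf 1\{y=+1\}$ and $G=1$.

**Counterexample 1.** Let $\mathcal S(y=+1)=0$ and $\mathcal T(y=+1)=1$. The risks are $0$ and $1$, and $D_{\rm JS}=\log2$. Eq. (1) would give $1\le\sqrt{(\log 2)/2}\approx0.59$.

**Counterexample 2.** The failure persists for arbitrarily close domains. For $0<r<1$, let $\mathcal S(y=+1)=\frac{1-r}2$ and $\mathcal T(y=+1)=\frac{1+r}2$. Then $\mathcal M$ is uniform, the risk gap is $r$, and $2D_{\rm JS}=\psi(r)$, where

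$$\psi(r)=(1+r)\log(1+r)+(1-r)\log(1-r).$$

Since $\psi(r)=r^2+O(r^4)$,

$$\frac{R_{\mathcal T}(h)-R_{\mathcal S}(h)}{\sqrt{D_{\rm JS}(\mathcal T\|\mathcal S)}}\longrightarrow\sqrt2\qquad(r\to0).\tag{3}$$

So Eq. (1) fails with any constant below $\sqrt2\,G$. Exchanging the domains refutes Eq. (2). Measuring the divergence in bits saves neither statement, because the limit becomes $\sqrt{2\log2}>1$.

The error in Eq. (1) is arithmetical. The proof in [1] correctly reaches

$$R_{\mathcal T}(h)-R_{\mathcal S}(h)\le \frac{2D_{\rm JS}(\mathcal T\|\mathcal S)}{\lambda}+\frac{\lambda G^2}{4}\qquad\text{for all }\lambda>0,$$

and the infimum of the right side is $G\sqrt{2D_{\rm JS}(\mathcal T\|\mathcal S)}$. Theorem 1 below therefore has the full strength of what that proof establishes.

## 3 DA Theory with One Pointwise Inequality and Theoretical Insights

### 3.1 Upper and Lower Risk Bound

**Theorem 1 (Upper and Lower Bound).** *If the loss takes values in an interval of length $G$, then for all $\mathcal S$, $\mathcal T$ and $h$,*

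$$|R_{\mathcal T}(h)-R_{\mathcal S}(h)|\le G\sqrt{2D_{\rm JS}(\mathcal T\|\mathcal S)}.$$

*The constant is optimal in each direction, even for the zero-one loss.*

Nothing is assumed about the supports or the label space. The proof writes the densities of $\mathcal T$ and $\mathcal S$ with respect to $\mathcal M$ as $1+u$ and $1-u$. The risk gap is then linear in $u$, while $2D_{\rm JS}$ is the average of $\psi(u)\ge u^2$.

This scalar estimate is the only calculus needed, and it cannot be avoided. Applied to Counterexample 2, Theorem 1 reads exactly $r^2\le\psi(r)$, so every proof of the theorem establishes it. Our proof adds only that a square is nonnegative.

### 3.2 Bi-Directional Marginal/Conditional Shifts

In this subsection $\mathcal X$ and $\mathcal Y$ are standard Borel spaces, and we fix everywhere-defined versions of the conditional distributions. Put

$$J(x)=D_{\rm JS}(\mathcal T(y|x)\|\mathcal S(y|x)),\qquad K(y)=D_{\rm JS}(\mathcal T(x|y)\|\mathcal S(x|y)).$$

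**Corollary 1.** *Under the assumption of Theorem 1,*

$$|R_{\mathcal T}(h)-R_{\mathcal S}(h)|\le G\underbrace{\sqrt{2D_{\rm JS}(\mathcal T(x)\|\mathcal S(x))}}_{\text{feature marginal shift}}+G\underbrace{\sqrt{\mathbb E_{\mathcal T(x)}J+\mathbb E_{\mathcal S(x)}J}}_{\text{label conditional shift}},\tag{4}$$

$$|R_{\mathcal T}(h)-R_{\mathcal S}(h)|\le G\underbrace{\sqrt{2D_{\rm JS}(\mathcal T(y)\|\mathcal S(y))}}_{\text{label marginal shift}}+G\underbrace{\sqrt{\mathbb E_{\mathcal T(y)}K+\mathbb E_{\mathcal S(y)}K}}_{\text{feature conditional shift}}.\tag{5}$$

*None of the four coefficients can be lowered.*

This corrects Corollary 1 of [1]. The quantities to be controlled are unchanged, so the correction does not affect the training principles drawn from them there.

Eq. (5) also applies to a representation $z=g(x)$ in place of $x$. If $\mathcal S(z|y)=\mathcal T(z|y)$, the zero-one risks differ by at most $\sqrt{2D_{\rm JS}(\mathcal T(y)\|\mathcal S(y))}$. This is Theorem 4 of [1], now for any number of classes.

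### 3.3 Theoretical Applications

#### 3.3.1 Application I: Unbounded Loss

The proof of Theorem 1 uses boundedness only through a second moment. It therefore also proves the following bound, which can alternatively be deduced from [9, Theorem 2].

**Theorem 2.** *If $\mathbb E_{\mathcal M}\ell^2<\infty$ and $V=\operatorname{Var}_{\mathcal M}(\ell)$, then*

$$|R_{\mathcal T}(h)-R_{\mathcal S}(h)|\le2\sqrt{2V\,D_{\rm JS}(\mathcal T\|\mathcal S)}.$$

Appendix C derives from it the sub-Gamma extension of [1] and the corrected sub-Gaussian extension.

#### 3.3.2 Application II: When the Printed Constant Holds

By Theorem 2, Eq. (1) holds exactly as printed whenever $V\le G^2/16$. For a loss with range $[0,1]$ we have $V\le\mathbb E_{\mathcal M}\ell^2\le\mathbb E_{\mathcal M}\ell$, so it suffices that $R_{\mathcal S}(h)+R_{\mathcal T}(h)\le1/8$.

## 4 Related Work

One route to Theorem 1 is change of measure. The argument of [1] applies the Donsker-Varadhan inequality twice, bounds the moment generating function by Hoeffding's lemma, and optimizes a parameter. Jose and Simeone [3] extend this method to skewed divergences, and their bound specializes to the correct constant $\sqrt2\,G$. Aminian et al. [4] use the same method for the generalization error. Appendix A needs neither of the two lemmas.

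A second route bounds the risk gap by total variation, applies Pinsker's inequality to each KL term, and recombines the results. It underlies the lower-bound argument in [1]. A recent total variation argument [5, Lemma 13] gives the constant $2\sqrt2\,G$. This route is short only when Pinsker's inequality is quoted, and the standard proofs of that inequality already take a calculus estimate plus a data processing or Cauchy-Schwarz step. The exact relation between total variation and Jensen-Shannon divergence is also known [6], [7, Proposition 3].

The closest route passes through the triangular discrimination, which in our notation is $\mathbb E_{\mathcal M}u^2$ up to normalization. Topsøe [6] compared it with the Jensen-Shannon divergence, and both the estimate $\psi(u)\ge u^2$ and the idea of keeping the two KL terms together come from that comparison. Falasco et al. [8] bounded the triangular discrimination from below by means and variances. Nishiyama [9] obtained a sharper, nonlinear form of Theorem 2, using a concavity lemma for an inverse function, Jensen's inequality and Cauchy-Schwarz. A second-moment inequality of the same kind, stated for a fair bit, is used in [10].

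Our proof is a streamlined form of this last route, and we do not claim a new method. It dispenses with the inverse function, the concavity lemma and the Jensen step of [9]. One could also assemble a proof directly from Topsøe's comparison and Cauchy-Schwarz. Against that proof our saving is small: one completed square replaces the intermediate divergence and the integral inequality.

Finally, the splitting in the proof of Corollary 1 is a symmetric version of the one used by Ben-David et al. [2, Theorem 1].

## 5 Conclusion

The Jensen-Shannon risk bound of [1] holds with constant $\sqrt2\,G$ and with no smaller one. Its proof needs one second derivative and one square. The lower bound and the extensions to unbounded loss come from the same lines, and the shift decompositions follow by applying the bound twice.

## References

[1] C. Shui, Q. Chen, J. Wen, F. Zhou, C. Gagné, B. Wang. Beyond $\mathcal H$-divergence: Domain adaptation theory with Jensen-Shannon divergence. arXiv:2007.15567, 2020.

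[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning* 79:151–175, 2010.

[3] S. T. Jose, O. Simeone. Information-theoretic bounds on transfer generalization gap based on Jensen-Shannon divergence. arXiv:2010.09484, 2020.

[4] G. Aminian, L. Toni, M. R. D. Rodrigues. Jensen-Shannon information based characterization of the generalization error of learning algorithms. arXiv:2010.12664, 2020.

[5] H. Zheng. How many samples are enough for learning across domains? arXiv:2609.39336, 2026.

[6] F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Trans. Inf. Theory* 46(4):1602–1609, 2000.

[7] I. Sason. Tight bounds for symmetric divergence measures and a refined bound for lossless source coding. arXiv:1403.7164, 2014.

[8] G. Falasco, M. Esposito, J.-C. Delvenne. Beyond thermodynamic uncertainty relations: nonlinear response, error-dissipation trade-offs, and speed limits. *J. Phys. A* 55(12):124002, 2022.

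[9] T. Nishiyama. On relations between tight bounds for symmetric $f$-divergences and binary divergences. arXiv:2210.09571, 2022.

[10] H. Yueksel. An accuracy-information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.

## Appendix A. Domain Adaptation: Upper and Lower Bound

> **Theorem 1.** If $\ell$ takes values in an interval of length $G$, then $|R_{\mathcal T}(h)-R_{\mathcal S}(h)|\le G\sqrt{2D_{\rm JS}(\mathcal T\|\mathcal S)}$.

*Proof.* The case $G=0$ is trivial. Otherwise, shift and rescale the loss so that $|\ell|\le1$ and $G=2$. With $\delta=\frac12(R_{\mathcal T}(h)-R_{\mathcal S}(h))$, the claim is $\delta^2\le2D_{\rm JS}(\mathcal T\|\mathcal S)$.

Since $\mathcal T+\mathcal S=2\mathcal M$, the distributions $\mathcal T$ and $\mathcal S$ have densities $1+u$ and $1-u$ with respect to $\mathcal M$, where $|u|\le1$. By the definitions,

$$\delta=\mathbb E_{\mathcal M}[u\ell],\qquad 2D_{\rm JS}(\mathcal T\|\mathcal S)=\mathbb E_{\mathcal M}\,\psi(u),$$

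where $\psi(r)=(1+r)\log(1+r)+(1-r)\log(1-r)$. This function is continuous on $[-1,1]$, with $\psi(0)=\psi'(0)=0$ and $\psi''(r)=2/(1-r^2)\ge2$ on $(-1,1)$. Together with $(u-\delta\ell)^2\ge0$, this gives at every point

$$\psi(u)\ \ge\ u^2\ \ge\ 2\delta\,u\ell-\delta^2\ell^2.$$

Averaging under $\mathcal M$ and using $\mathbb E_{\mathcal M}\ell^2\le1$, we get $2D_{\rm JS}(\mathcal T\|\mathcal S)\ge2\delta^2-\delta^2=\delta^2$. ∎

Optimality of the upper bound is Eq. (3). Exchanging the domains gives optimality of the lower bound.

## Appendix B. Marginal/Conditional Decomposition

> **Corollary 1.** Eqs. (4) and (5) hold, and none of their coefficients can be lowered.

*Proof.* Let $\rho_{\mathcal T}(x)=\mathbb E_{\mathcal T(y|x)}\ell(x,y)$ and $\rho_{\mathcal S}(x)=\mathbb E_{\mathcal S(y|x)}\ell(x,y)$, and let $\bar\rho=\frac12(\rho_{\mathcal T}+\rho_{\mathcal S})$. Expanding the right side verifies the identity

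$$R_{\mathcal T}(h)-R_{\mathcal S}(h)=\big(\mathbb E_{\mathcal T(x)}\bar\rho-\mathbb E_{\mathcal S(x)}\bar\rho\big)+\mathbb E_{\mathcal M(x)}[\rho_{\mathcal T}-\rho_{\mathcal S}].$$

Appendix A does not use the product structure of the space, so it applies to marginal and conditional distributions as well.

The function $\bar\rho$ takes values in the same interval as $\ell$. Hence the first term is at most $G\sqrt{2D_{\rm JS}(\mathcal T(x)\|\mathcal S(x))}$ in absolute value.

For each $x$, Theorem 1 gives $|\rho_{\mathcal T}(x)-\rho_{\mathcal S}(x)|\le G\sqrt{2J(x)}$. By concavity of the square root, the absolute value of the second term is at most

$$G\sqrt{2\,\mathbb E_{\mathcal M(x)}J}=G\sqrt{\mathbb E_{\mathcal T(x)}J+\mathbb E_{\mathcal S(x)}J}.$$

This proves Eq. (4). Exchanging $x$ and $y$ proves Eq. (5).

In Counterexample 2, the marginal term of Eq. (4) and the conditional term of Eq. (5) vanish. The remaining term of each equals $\sqrt{\psi(r)}$, which is asymptotic to the risk gap $r$ as $r\to0$. So these two coefficients are optimal. The same example with $x$ and $y$ exchanged handles the other two. ∎

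## Appendix C. Extension to Unbounded Loss

> **Theorem 2.** If $\ell$ has finite variance $V$ under $\mathcal M$, then $|R_{\mathcal T}(h)-R_{\mathcal S}(h)|\le2\sqrt{2V\,D_{\rm JS}(\mathcal T\|\mathcal S)}$.

*Proof.* Both risks are finite because $\mathcal S,\mathcal T\le2\mathcal M$. If $V=0$, then $\ell$ equals the same constant almost surely in both domains. Otherwise, replace $\ell$ by $(\ell-\mathbb E_{\mathcal M}\ell)/\sqrt V$. After its normalization, Appendix A uses only $\mathbb E_{\mathcal M}\ell^2\le1$, which now holds. It gives $\delta^2\le2D_{\rm JS}(\mathcal T\|\mathcal S)$, where $\delta$ is the original risk gap divided by $2\sqrt V$. ∎

Let $\Lambda(\lambda)=\log\mathbb E_{\mathcal M}e^{\lambda(\ell-\mathbb E_{\mathcal M}\ell)}$. If $\Lambda$ is finite near $0$, then $V<\infty$ and $\Lambda(\lambda)=V\lambda^2/2+o(\lambda^2)$. Each tail condition in [1] therefore bounds $V$.

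**Sub-Gaussian loss.** If $\Lambda(\lambda)\le\sigma^2\lambda^2/2$, then $V\le\sigma^2$, and the risk gap is at most $2\sigma\sqrt{2D_{\rm JS}}$. The leading factor $2$ is missing in [1]. It is necessary by Eq. (3), since Counterexample 2 has $\Lambda(\lambda)=\log\cosh(\lambda/2)\le\lambda^2/8$, that is, $\sigma=\frac12$.

**Sub-Gamma loss.** If $\Lambda(\lambda)\le\frac{\sigma\lambda^2}{2(1-a|\lambda|)}$ for $|\lambda|<1/a$, then $V\le\sigma$. The risk gap is at most $2\sqrt\sigma\sqrt{2D_{\rm JS}}\le(\sigma+1)\sqrt{2D_{\rm JS}}$. This is the bound of [1] without its additional term $2aD_{\rm JS}$.
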